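# Subquadratic Hierarchical Stitching up to Capacity for Arbitrary Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coded compressed sensing, the receiver obtains a list of $K$ sub-blocks in each of $n$ time slots and must stitch them into codewords. The hierarchical algorithm of Lin, Chang and Chang uses order $K^2$ consistency checks per merge, for random messages and error-free lists. We study arbitrary lists, which is the list recovery problem of coding theory. We first show that, for every code of rate $1-\varepsilon$, merging by hashing into buckets costs $K^{2-O(\varepsilon)}$. We then break this barrier with an exponent that does not depend on the rate. For every rate $R$ and gap $\varepsilon$, we give a randomized construction of a code with $O_\varepsilon(\log K)$ bits per sub-block and decoding time $\widetilde O(nK^{1.62})$. For all input lists, the decoder returns fewer than $8K/\varepsilon$ messages, including every message whose codeword appears in an $R+\varepsilon$ fraction of the slots.

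## I. Introduction

Unsourced multiple access [2] models a large population of devices that share one codebook, with only a few of them active at a time. Coded compressed sensing [3] makes this problem tractable by sending a codeword as $n$ short sub-blocks. An inner decoder produces an unordered list of at most $K$ sub-blocks for each slot, and an outer code determines which sub-blocks belong together. Lin, Chang and Chang [1] organize this last step along a binary tree. At each node, they check every pair of candidates from the two children against a hash.

Three questions remain after [1]. (i) (Complexity) Must a merge examine about $K^2$ pairs? (ii) (Messages) Their analysis assumes independent uniform messages. What happens if the messages are correlated, or are chosen with knowledge of the code? (iii) (Errors) One missed sub-block destroys a codeword. Can the optimal fraction of missed sub-blocks be tolerated?

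Together, these questions ask for fast *list recovery* up to capacity; see [4] for this view of stitching. Folded Reed–Solomon codes reach capacity [5], but every linear code of rate $R$ and gap $\varepsilon$ has output lists of size $K^{\Omega(R/\varepsilon)}$ [6]. The optimal order is $K/\varepsilon$ [7]. The recent explicit nonlinear codes in [8] and [9] approach that order, but their running times are stated for fixed $K$. Doron and Wootters [10] ask for decoding time linear in $K$, and their codes give a guarantee for each fixed input instead of all inputs. Worst-case times close to linear in $K$ are known in sparse recovery and group testing [12]–[14], at rates far from capacity. We know of no earlier code that approaches capacity with worst-case decoding time subquadratic in $K$.

Our approach is to change what the parity bits do. They make the two halves of a valid pair slightly *correlated*, so that many pairs can be examined at once by matrix multiplication. This borrows the method of amplifying and aggregating correlations from Valiant's algorithm for the light bulb problem [15] (see also [16]), and we obtain the same exponent as [15]. The new difficulty is that our vectors are selected by an adversary, who can create large clusters of correlated invalid pairs. We prove that these correlations can be removed by a linear map computed from a small sample, and that the map damages only a few candidates.

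The contributions are the following.

(i) A lower bound of $K^{2-8\varepsilon}/2$ on the cost of merging by buckets, valid for every code of rate $1-\varepsilon$ (Proposition 1).

(ii) Parity bits of arbitrarily small rate that allow any two sets of $K$ candidates to be merged in time $\widetilde O(K^{1.62})$ (Theorem 6).

(iii) Codes that are list recoverable up to capacity in time $\widetilde O(nK^{1.62})$, with output size of the optimal order and an alphabet that is polynomial in $K$ and independent of $n$ (Theorem 10).

Several other ingredients are known. Recursion on halves appears in [11] as well as [1]. We also use compressed matrix products [17], a leave-one-out argument of the kind in [18], redistribution of symbols along expanders [19], a cascade of shrinking layers [20], and pruning by hash functions of bounded independence [21].

## II. The Stitching Problem

A codeword consists of $n=2^M$ sub-blocks of $b$ bits, where $M\ge1$. A code has rate at least $R$ if it has at least $2^{Rnb}$ codewords. The receiver is given lists $S_1,\dots,S_n\subseteq\{0,1\}^b$ of size at most $K$, where $K\ge 2$. The *agreement* of a message is the fraction of slots $i$ in which its sub-block lies in $S_i$. The task is to output a short list containing every message of agreement at least $R+\varepsilon$. The input lists may depend on the code, but not on the decoder's private coins.

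Logarithms are to base 2. Throughout, $\omega\le 5/2$ is a number larger than the exponent of matrix multiplication, $\delta\in(0,1)$ is fixed, and
$$\kappa=\frac{5-\omega}{4-\omega}.$$
One may take $\omega=2.373$ [23], which gives $\kappa<1.615$. The notation $\widetilde O$ hides polynomials in $\log(nbK)$ that depend only on $\varepsilon,\delta,\omega$.

The natural way to accelerate a merge is to hash the candidates and compare only those that collide. We formalize this in the spirit of [22]. View each codeword as a pair of halves. A *bucketing rule* is a random family of rectangles $U_i\times V_i$, independent of the lists, that covers each codeword with probability at least $1/2$. Its cost on a set $A$ of left halves and a set $B$ of right halves is
$$\sum_i\big(|A\cap U_i|+|B\cap V_i|+|A\cap U_i|\,|B\cap V_i|\big).$$
This includes exhaustive comparison, sorting on parity bits, and locality-sensitive hashing.

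**Proposition 1.** *Let $0<\varepsilon\le1/8$ and $nb\ge4\log K$. For every code of rate at least $1-\varepsilon$ and every bucketing rule, there are sets $A,B$, each consisting of $K$ halves of codewords, on which the expected cost is at least $K^{2-8\varepsilon}/2$.*

**Proof.** Put $q=2^{nb/2}$ and $\gamma=1-4\varepsilon$. Let $e(U,V)$ count the codewords in $U\times V$, and choose nonempty $U,V$ maximizing $e(U,V)/(|U||V|)^\gamma$. By maximality, all their elements are halves of codewords. The full sets show that the maximum is at least $q^{6\varepsilon}$. Since $e(U,V)\le|U||V|$, we get $|U||V|\ge q^{3/2}$, and so $|U|,|V|\ge\sqrt q\ge K$.

Let $\alpha_i=|U\cap U_i|/|U|$ and $\alpha_i'=|V\cap V_i|/|V|$. By maximality, rectangle $i$ covers at most a fraction $(\alpha_i\alpha_i')^\gamma$ of the codewords in $U\times V$. Hence $\mathsf E\sum_i(\alpha_i\alpha_i')^\gamma\ge1/2$.

Take $A\subseteq U$ and $B\subseteq V$ to be independent uniform $K$-subsets. With $t=K^2\alpha_i\alpha_i'$, the mean cost of rectangle $i$ is
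$$K\alpha_i+K\alpha_i'+t\ge2\sqrt t+t\ge t^\gamma .$$
The expected total is therefore at least $K^{2\gamma}/2$, and some choice of $A,B$ attains it. ∎

If the lists contain the sub-blocks of $A$ and $B$, an algorithm that treats the two halves separately must retain all of $A$ and $B$. Proposition 1 then applies to its last merge. So bucketing gives no fixed saving in the exponent as the rate tends to one.

**Definition 2.** A random function is *$t$-wise independent* if its values at any $t$ or fewer distinct inputs are independent and uniform.

We realize such functions by random polynomials of degree less than $t$ over a binary field. By fast multipoint evaluation [25], evaluation at $P$ points takes time nearly linear in $t+P$ times the input and output length.

## III. Stitching Two Candidate Sets

In this section we merge two sets of at most $N$ strings of length $w$, using at most $\zeta w$ parity bits. Here $N\ge2$ and $0<\zeta\le1/2$. Put $\theta=\delta/48$ and assume
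$$w\ge\zeta^{-60/\theta}\log N. \tag{1}$$

### A. Parity bits

Let $H$ be the least power of 2 that is at least $\max(2^{20},\zeta^{-2})$. Set
$$p=\Big\lceil\frac{4\theta\log N}{\log H}\Big\rceil,\qquad s=H\Big\lceil\frac{5w}{pH}\Big\rceil,\qquad m=sH^3,\qquad\sigma=H^{-2p}.$$
Since $H\le\zeta^{-20}$ and $p\le\log N$, condition (1) gives
$$s\ge H^{3/\theta},\qquad5w\le ps\le6w,\qquad N^{4\theta}\le H^p\le HN^{4\theta}. \tag{2}$$
With $\xi=1/(4-\omega)\in[1/2,2/3]$, also set
$$\nu=\lceil\log N\rceil,\qquad Q=\lceil N^{1-\xi/2}\rceil,\qquad L=\lceil4000\,\nu\,(N/Q)^2\sigma^{-2}\rceil .$$

Choose a $4L$-wise independent function
$$F:\{0,1\}\times\{0,1\}^w\to\{\pm1\}^{pm}.$$
For $x,y\in\{0,1\}^w$, cut the coordinatewise product $F(0,x)\circ F(1,y)$ into runs of length $H^4$. By Parseval's identity, each run has inner product at least $H^2$ with some signed row of the Walsh–Hadamard matrix of order $H^4$. The parity string $\operatorname{tag}(x,y)$ names the first such signed row for each run. Its length is
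$$\frac{ps}{H}(1+4\log H)\le\frac w{\sqrt H}\le\zeta w .$$
For any string $t$ of this length, let $\chi_t\in\{\pm1\}^{pm}$ be the concatenation of the signed rows that it names.

A *left item* is a string $x$. It has *key* $(0,x)$ and sign vector $F(0,x)$. A *right item* is a pair $(y,t)$. It has key $(1,y)$ and sign vector $F(1,y)\circ\chi_t$. These two items *match* if $t=\operatorname{tag}(x,y)$.

For an item $z$, divide its sign vector by $\sqrt m$ and cut it into $p$ unit vectors $u_1,\dots,u_p\in\mathbb R^m$. Define
$$\phi_z=u_1\otimes\cdots\otimes u_p .$$
We never write $\phi_z$ out, since its coordinates and inner products are products of $p$ easily computed factors. Each $u_i$ consists of whole runs. For matching items $x,z$, each factor of the inner product is therefore at least $H^{-2}$, and
$$\langle\phi_x,\phi_z\rangle\ge\sigma. \tag{3}$$

### B. The merging algorithm

The algorithm samples $2L$ items, called *landmarks*. Let $\Phi$ have their vectors as columns, and put
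$$J=(I+\Phi^{\mathsf T}\Phi)^{-1/2},\qquad T=J\Phi^{\mathsf T},\qquad W=I-T^{\mathsf T}T=(I+\Phi\Phi^{\mathsf T})^{-1}.$$
The *residual correlation* of two items is
$$r(x,z)=\phi_x^{\mathsf T}W\phi_z=\langle\phi_x,\phi_z\rangle-\langle T\phi_x,T\phi_z\rangle. \tag{4}$$

Let $A$ and $B$ be nonempty sets of at most $N$ left and right items, respectively. Number each set with $\nu$-bit strings, so that every pair in $A\times B$ has a $2\nu$-bit label.

**Algorithm 1: One round of merging**

**Input:** $A$ and $B$. **Output:** A set of matching pairs.

1. Draw $L$ landmarks from $A$ and $L$ from $B$, uniformly and independently. Compute $J$, and compute $h_z=\Phi^{\mathsf T}\phi_z$ for all $z\in A\cup B$.
2. Estimate all the numbers $|T\phi_z|^2=|Jh_z|^2$ using a random sign projection with $O(\log N)$ rows. Mark the key of each item whose estimate exceeds $\sigma/4$. If at least $4L$ keys are marked, end the round.
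3. For each marked key $(0,x)$, test $x$ against all of $B$. For each marked key $(1,y)$ and each $x\in A$, look up $(y,\operatorname{tag}(x,y))$ in $B$. Output the matches.
4. Draw $L$ of the $m^p$ coordinates, uniformly and independently. Let $\psi_z$ consist of these coordinates of $\phi_z$, multiplied by $\sqrt{m^p/L}$. Write
$$\tilde r(x,z)=\langle\psi_x,\psi_z\rangle-h_x^{\mathsf T}J^2h_z .$$
5. Independently give each item $z$ a uniform group in $\{1,\dots,Q\}$ and a uniform sign $e_z$. For $1\le i\le2\nu$ and all groups $a,a'$, compute
$$Z_i(a,a')=\sum e_xe_z\,\tilde r(x,z).$$
The sum is over $x\in A$ in group $a$ and $z\in B$ in group $a'$ such that bit $i$ of the label of $(x,z)$ is 1.
6. For each $(a,a')$, form the label whose bit $i$ is 1 exactly when $|Z_i(a,a')|>\sigma/4$. If it is the label of a matching pair, output that pair.

### C. Analysis

The first lemma says that a contraction of moderate rank captures very little of a random product vector. It gives moments high enough for a union bound over all items. We write $\|T\|$ for the operator norm and $\|T\|_F$ for the Frobenius norm.

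**Lemma 3.** *Let $s\le m$ be a positive even integer, let $0<\theta\le1$, and put $\lambda=2\sqrt{s/m}+s^{-\theta/2}$. Let $u_1,\dots,u_p$ be independent and uniform on $\{\pm m^{-1/2}\}^m$. Every fixed linear map $T$ from $(\mathbb R^m)^{\otimes p}$ to a Euclidean space satisfies*
$$\big(\mathsf E\,|T(u_1\otimes\cdots\otimes u_p)|^s\big)^{1/s}\le\lambda^p\,\|T\|^{1-\theta}\|T\|_F^{\theta}.$$

**Proof.** First let $P$ be an orthogonal projection of rank $s$, and let $g$ be a standard Gaussian vector in $\mathbb R^m$. The vector $u_1$ has the law of $\sqrt{\pi/(2m)}\,\mathsf E[g\mid\operatorname{sign}g]$. Jensen's inequality gives
$$\mathsf E|Pu_1|^s\le\Big(\frac\pi{2m}\Big)^{s/2}s(s+2)\cdots(2s-2)\le\big(2\sqrt{s/m}\big)^s. \tag{5}$$

Write $\Psi(T)=\|T\|^{1-\theta}\|T\|_F^\theta$. We use induction on $p$; the case $p=0$ is an equality. For $v\in\mathbb R^m$, let $T_v=T(v\otimes\cdot)$. Then $\|T_v\|\le|v|\,\|T\|$ and $\|T_v\|_F^2=v^{\mathsf T}\Gamma v$, where $\Gamma$ is positive semidefinite with trace $\|T\|_F^2$.

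Let $P$ project onto $s$ leading eigenvectors of $\Gamma$. All remaining eigenvalues are at most $\|T\|_F^2/s$. For $v=Pu_1$ and $v'=u_1-v$, it follows that
$$\Psi(T_v)\le|v|\,\Psi(T),\qquad\Psi(T_{v'})\le s^{-\theta/2}\Psi(T).$$
Condition on $u_1$ and write $T_{u_1}=T_v+T_{v'}$. By Minkowski's inequality and the induction hypothesis, the conditional $L^s$ norm is at most
$$\lambda^{p-1}\big(|Pu_1|+s^{-\theta/2}\big)\Psi(T).$$
Now take the $L^s$ norm over $u_1$ and apply (5). ∎

Given the landmarks, call a key *heavy* if some item $z$ with that key has $|T\phi_z|^2>\sigma/8$.

**Lemma 4.** *With probability at least $1-2^{-w}$ over $F$, every sequence of $2L$ landmarks containing at most $2N$ distinct items has fewer than $4L$ heavy keys.*

**Proof.** Fix such a sequence and condition on the values of $F$ at its keys. This fixes $T$. We have $\|T\|\le1$ and $\operatorname{rank}T\le2N\le N^2$, so (2) gives $\Psi(T)\le N^\theta\le H^{p/4}$. It also gives $\lambda\le3H^{-3/2}$.

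Consider an item $z$ whose key is not a landmark key. Its sign vector is uniform. By Lemma 3, the $L^s$ norm of $|T\phi_z|$ is at most $(3H^{-5/4})^p$. Since
$$(6H^{-5/4})^{2p}=\sigma\,(36/\sqrt H)^p\le\sigma/8,$$
Markov's inequality yields
$$\mathsf P\big(|T\phi_z|^2>\sigma/8\big)\le2^{-ps}\le2^{-5w}.$$

If $4L$ keys are heavy, this event occurs for $2L$ items with distinct keys, none of them a landmark key. For a fixed choice of these items, $4L$-wise independence bounds the probability by $2^{-10wL}$. There are at most $2^{2w}$ items in all. Hence there are at most $2^{8wL}$ choices of the landmarks and the further items, and the union bound gives $2^{-2wL}\le 2^{-w}$. ∎

The next lemma shows that the residual correlations are small on average, whatever the sets are.

**Lemma 5.** *Fix $F,A,B$. With expectations over the landmarks, every $z\in B$ and every $x\in A$ satisfy*
$$\sum_{x'\in A}\mathsf E\,r(x',z)^2\le\frac NL,\qquad\sum_{z'\in B}\mathsf E\,r(x,z')^2\le\frac NL .$$

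**Proof.** Let $v_1,\dots,v_L$ be the vectors of the landmarks from $A$, and let $v_0$ come from one more independent draw from $A$. Put $W_+=(W^{-1}+v_0v_0^{\mathsf T})^{-1}$. The Sherman–Morrison formula gives
$$Wv_0=(1+v_0^{\mathsf T}Wv_0)W_+v_0,$$
and the scalar factor is at most 2. The matrix $W_+$ is a symmetric function of $v_0,\dots,v_L$, and $\sum_{i=0}^Lv_iv_i^{\mathsf T}\preceq W_+^{-1}-I$. Therefore
$$\mathsf E(v_0^{\mathsf T}W\phi_z)^2\le\frac4{L+1}\,\mathsf E\sum_{i=0}^L(v_i^{\mathsf T}W_+\phi_z)^2\le\frac4{L+1}\,\mathsf E\,\phi_z^{\mathsf T}(W_+-W_+^2)\phi_z\le\frac1{L+1}.$$
Multiplying by $|A|$ proves the first inequality. The second follows by exchanging $A$ and $B$. ∎

**Theorem 6.** *Assume (1). With probability at least $1-2^{-w}$ over $F$, the following holds for all $A,B$ of size at most $N$ and all $\beta\in(0,1/2]$. Running $\lceil\log(N^2/\beta)\rceil$ rounds of Algorithm 1 writes out exactly the matching pairs, with probability at least $1-\beta$. The running time is*
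$$N^{\kappa+\delta}\,w\cdot\operatorname{poly}(1/\zeta,\log(Nw))\cdot\log(1/\beta).$$

**Proof.** Fix $F$ as in Lemma 4. Only matching pairs are ever output. It thus suffices to show that one round finds a given matching pair $(x,z)$ with probability at least $1/2$, and to bound the time of a round.

*(i) Marked keys.* By the Johnson–Lindenstrauss lemma for random signs [26], all estimates in Step 2 are within a factor $3/2$ with probability at least $3/4$. In that event every marked key is heavy, so the round does not end early. If the key of $x$ or of $z$ is marked, Step 3 finds the pair. Otherwise $|T\phi_x|^2$ and $|T\phi_z|^2$ are at most $3\sigma/8$, and (3) and (4) give
$$r(x,z)\ge5\sigma/8. \tag{6}$$

*(ii) Unmarked keys.* Each $\langle\psi_{x'},\psi_{z'}\rangle$ is an average of $L$ independent signs with mean $\langle\phi_{x'},\phi_{z'}\rangle$. Given the landmarks, $\tilde r(x',z')$ therefore has mean $r(x',z')$ and variance at most $1/L$. By Lemma 5, every row sum and column sum of the array $\mathsf E\,\tilde r(x',z')^2$ is at most $2N/L$.

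Let $a,a'$ be the groups of $x,z$, and let $\Delta_i$ be the contribution of all other pairs to $Z_i(a,a')$. The products $e_{x'}e_{z'}$ are orthonormal over distinct pairs. Another pair lands in the groups $(a,a')$ with probability $1/Q$ if it shares an item with $(x,z)$, and with probability $1/Q^2$ otherwise. Hence
$$\mathsf E\Delta_i^2\le\frac{4N}{QL}+\frac{2N^2}{Q^2L}\le\frac{6(N/Q)^2}L .$$
The probability that $|\tilde r(x,z)-r(x,z)|$ or some $|\Delta_i|$ exceeds $\sigma/8$ is thus at most
$$\frac{64}{\sigma^2L}\big(1+12\nu(N/Q)^2\big)\le\frac14 .$$
Outside this event, (6) implies $|Z_i(a,a')|\ge3\sigma/8$ when bit $i$ of the label of $(x,z)$ is 1. When that bit is 0, we have $|Z_i(a,a')|\le\sigma/8$. Step 6 then finds the pair. The two failure events have total probability at most $1/2$.

*(iii) Time.* The values of $F$, the vectors $h_z$ and $\psi_z$, and Step 3 require $O(NL)$ operations on strings. Step 6 requires $Q^2$ tests. Each operation or test takes time $w\operatorname{poly}(1/\zeta,\log(Nw))$. In Step 2 we multiply the projection by $J$ first, so the step takes $O((NL+L^2)\log N)$ arithmetic operations.

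Each bit of a label depends on only one item of the pair. Consequently
$$Z_i=X_i\operatorname{diag}(I,-J^2)\,Y_i^{\mathsf T},$$
where $X_i$ and $Y_i$ are $Q\times3L$ matrices whose rows are signed sums of the vectors $(\psi_z,h_z)$. These matrices are formed in $O(NL)$ operations. Splitting them into square blocks computes the product in $O((Q+L)^2L^{\omega-2})$ operations.

To compute $J$, put $G=(I+\Phi^{\mathsf T}\Phi)/(2L+1)$, whose spectrum lies in $[1/(2L+1),1]$. Iterate $X\leftarrow X(3I-GX^2)/2$ from $X=I$. Each eigenvalue $y$ of $XG^{1/2}$ follows $y\leftarrow y(3-y^2)/2$. It grows geometrically until it reaches $1/2$, and then converges quadratically to 1. So $O(\log(NL))$ products of $2L\times2L$ matrices give $J$ to any fixed inverse polynomial accuracy.

Each iteration amplifies rounding errors by at most $\operatorname{poly}(L)$, and the comparisons in (i) and (ii) tolerate an additive error of $\sigma/100$. Thus $O(\log^2(NL))$ bits of precision suffice.

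Finally, (2) gives $L=O(\nu H^4N^{\xi+\delta/3})$. We also have
$$\xi\le1-\xi/2,\qquad1+\xi=2-\xi+\xi(\omega-2)=\kappa .$$
Each of $NL$, $Q^2$ and $(Q+L)^2L^{\omega-2}$ is therefore at most $N^{\kappa+\delta}\operatorname{poly}(H,\nu)$. ∎

## IV. Hierarchical Stitching

Fix $R,\varepsilon>0$ with $R+\varepsilon\le1$. In a binary tree, the loss of one leaf propagates to the root. We keep the halving of levels from [1], but connect consecutive levels by sparse random graphs.

### A. Layered graph

We number the levels from the slots upward. Level $j$ has $n_j=n/2^j$ nodes, so level 0 consists of the slots and level $M$ is the root. Put
$$j_0=\lceil100/\varepsilon\rceil,\qquad\zeta_j=(j+j_0)^{-2},\qquad\eta_j=2^{-20}\zeta_j^{11}.$$
Then $\sum_{j\ge0}\zeta_j\le\varepsilon/99$ and $\eta_{j+1}\ge\eta_j/2$. Define degrees $D_j$, thresholds $k_j$, and limits $K_j$ on the candidate sets by
$$D_0=\Big\lceil\frac{400}{\varepsilon^2\eta_1}\Big\rceil,\qquad k_0=\lceil2D_0(R+7\varepsilon/8)\rceil,\qquad K_0=K,$$
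$$D_j=1/\zeta_j,\qquad k_j=2D_j-10,\qquad K_j=\Big\lceil\frac{24K}{\varepsilon\zeta_{j-1}\eta_j}\Big\rceil\qquad(j\ge1).$$

For each $j<M$, draw $D_j$ independent uniform permutations of $\{1,\dots,n_j\}$. For each such permutation $\pi$, join node $i$ of level $j$ to node $\lceil\pi(i)/2\rceil$ of level $j+1$. Counting multiplicities, a node of level $j$ has $D_j$ upward edges, and a node of level $j+1$ has $2D_j$ downward edges.

### B. Parity bits

A *local code* with parameters $(d,k,w,\zeta,N)$ maps $kw$ bits to $d$ *pieces*. Put
$$\Lambda=d\binom dk,\qquad N'=\lceil40\Lambda N/\zeta\rceil,\qquad u=\lfloor\zeta dw/(2\Lambda)\rfloor .$$
Choose a function $\operatorname{tag}$ as in Section III, for string length $dw$, parity rate $\zeta/(2\Lambda)$ and set size $N'$. Also choose an $N'$-wise independent function $f:\{0,1\}^{dw}\to\{0,1\}^u$. Shorter arguments are padded with zeros.

First encode the input as a word $(c_1,\dots,c_d)$ of a Reed–Solomon code of dimension $k$ over $\mathbb F_{2^w}$. Piece $i$ consists of the payload $c_i$ and, for every $k$-subset $I\subseteq\{1,\dots,d\}$ containing $i$, the *$I$-field*
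$$\Big(\operatorname{tag}\big((c_l)_{l\in I,\,l<i},\,c_i\big),\ f\big((c_l)_{l\in I,\,l\le i}\big)\Big). \tag{7}$$
There are at most $\Lambda/d$ fields, each of at most $\zeta dw/\Lambda$ bits. A piece thus has at most $(1+\zeta)w$ bits.

A node of level $j$ holds a string of $b_j$ bits, where $b_0=b$ and
$$w_j=\lfloor(1-\zeta_j)b_j/D_j\rfloor,\qquad u_j=\lceil\zeta_jk_jw_j\rceil,\qquad b_{j+1}=k_jw_j-u_j .$$
We make the following independent choices.

- For each $j<M$, a local code $E_j$ with parameters $(2D_j,k_j,w_j,\zeta_j,K_j)$. Note that $D_j$ of its pieces fit into $b_j$ bits.
- For each node $v$ of level $j+1$, a $K_{j+1}$-wise independent hash $g_v$ from $b_{j+1}$ bits to $u_j$ bits.
- A $\lceil8K/\varepsilon\rceil$-wise independent hash $g_*$ from $\lceil Rnb\rceil$ bits to $u_*=\lceil\varepsilon nb/2\rceil$ bits.

**Algorithm 2: Encoding**

**Input:** A message $\mu$ of $\lceil Rnb\rceil$ bits. **Output:** $n$ sub-blocks.

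1. Give the root the string $(\mu,g_*(\mu))$, padded to $b_M$ bits.
2. For $j=M-1,\dots,0$, each node $v$ of level $j+1$, holding a string $z$, sends the pieces of $E_j(z,g_v(z))$ along its downward edges in a fixed order. Each node of level $j$ concatenates the pieces it receives and pads them to $b_j$ bits.
3. Output the strings of level 0.

### C. The stitching algorithm

Consider a local code and lists $P_1,\dots,P_d$, each of at most $N$ pieces. For a $k$-subset $I$ and $i\in I$, let $Y(I,i)$ be the set of tuples $(c_l)_{l\in I,\,l\le i}$ with the following property. For every $l\in I$ with $l\le i$, the list $P_l$ contains a piece with payload $c_l$ whose $I$-field is the value that (7) assigns to the tuple at position $l$.

Interpolating the tuples of $Y(I,\max I)$, for all $I$, gives a set $\operatorname{Dec}(P_1,\dots,P_d)$ of $kw$-bit strings. By construction, it contains every input whose pieces appear in at least $k$ of the lists.

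**Algorithm 3: Stitching**

**Input:** Lists $S_1,\dots,S_n$. **Output:** A list of messages.

1. Use $S_1,\dots,S_n$ as the candidate sets of level 0.
2. For $j=0,\dots,M-1$ and each node $v$ of level $j+1$:
   - For each downward edge of $v$, list the corresponding pieces of the candidates at the lower endpoint.
   - Compute $\operatorname{Dec}$ of these lists for the code $E_j$.
   - Let the candidates at $v$ be all $z$ with $(z,g_v(z))\in\operatorname{Dec}$.
   - If there are at least $K_{j+1}$ candidates, say that $v$ *overflows* and discard them all.
3. Output every $\mu$ such that $(\mu,g_*(\mu))$, after padding, is a candidate at the root.

### D. Analysis

**Lemma 7.** *Let $g$ be $t$-wise independent with $u$-bit values. Let $\mathcal Z$ be a fixed set of at most $2^{u/2}$ pairs $(z,c)$. The probability that at least $t$ of them satisfy $g(z)=c$ is at most $2^{-ut/2}$.*

**Proof.** Any $t$ such pairs have distinct first entries. The probability is therefore at most $|\mathcal Z|^t2^{-ut}$. ∎

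**Lemma 8.** *There is a constant $c_0=c_0(\delta)$ such that, if $w\ge(\Lambda/\zeta)^{c_0}\log N$, a local code has the following property with probability at least $1-2^{1-w}$. For all lists of size at most $N$, the set $\operatorname{Dec}$ has at most $\Lambda N'$ elements. It can be computed with failure probability $\beta$ in time*
$$N^{\kappa+\delta}\,w\cdot\operatorname{poly}(\Lambda/\zeta,\log(Nw))\cdot\log(1/\beta).$$

**Proof.** Choose $c_0$ so large that (1) holds for the parameters of $\operatorname{tag}$, that $2^w\ge\Lambda$, and that $u\ge2d\log N$. In particular, $u\ge\zeta dw/(4\Lambda)$.

Fix the lists and a pair $(I,i)$. Selecting one piece from each $P_l$ with $l\in I$, $l\le i$, gives a tuple of payloads and a claimed value of $f$ in the last piece. There are at most $N^d\le2^{u/2}$ selections. By Lemma 7,
$$\mathsf P\big(|Y(I,i)|\ge N'\big)\le2^{-uN'/2}\le2^{-5dwN}.$$
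There are at most $2^{2dwN}$ systems of lists and at most $\Lambda$ pairs $(I,i)$. Except with probability $2^{-w}$, all sets $Y(I,i)$ therefore have fewer than $N'$ elements, for all lists. This bounds $|\operatorname{Dec}|$. Except with a further probability $2^{-w}$, the conclusion of Theorem 6 holds.

For each $I$, compute the sets $Y(I,i)$ in increasing order of $i$. Apply Theorem 6 with $A$ equal to the preceding set, starting from the set containing the empty tuple. Let $B$ consist of the payloads in $P_i$ paired with the tags in their $I$-fields. Evaluate $f$ on all matches at once, and keep the matches whose payload and full $I$-field occur together in $P_i$.

The total length of the matches is bounded by the time taken to write them out, so the filtering also fits in the stated time. There are at most $\Lambda$ merges, and we run each with failure probability $\beta/\Lambda$. ∎

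**Lemma 9.** *With probability at least $0.994$, the layered graph has both of the following properties.*

*(i) For every set $S$ of at least $(R+\varepsilon)n$ nodes of level 0, at most $\eta_1n_1/2$ nodes of level 1 have fewer than $k_0$ edges to $S$.*

*(ii) For $1\le j<M$ and every set $S$ of at most $\eta_jn_j$ nodes of level $j$, at most $|S|/8$ nodes of level $j+1$ have more than 10 edges to $S$.*

**Proof.** (i) Fix $S$ and a set $V$ of more than $\eta_1n/4$ nodes of level 1. The lower endpoints of their $2D_0|V|$ edges form $D_0$ independent samples without replacement. By Hoeffding's inequality [27], the probability that fewer than an $R+7\varepsilon/8$ fraction of them lie in $S$ is at most
$$\exp(-\varepsilon^2D_0|V|/16)\le e^{-6n}.$$
The union bound over $S$ and $V$ gives $(4e^{-6})^n<10^{-4}$.

(ii) Let $|S|=t\ge1$ and $\tau=\lfloor t/8\rfloor+1$. A violation gives $\tau$ nodes of level $j+1$ and $10\tau$ of their edges that end in $S$. Since $t<8\tau$, the probability of a violation of size $t$ is at most
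$$\binom{n_j}t\binom{n_j}\tau\binom{2D_j\tau}{10\tau}\Big(\frac t{n_j}\Big)^{10\tau}\le\Big(8e^9D_j^{10}\frac t{n_j}\Big)^\tau\le(16D_j)^{-\tau}.$$
Each $\tau$ arises from at most eight values of $t$. The sum over $t$ is at most $0.51\zeta_j$, and the sum over $j\ge1$ is at most $0.0051$. ∎

**Theorem 10.** *Let $R,\varepsilon>0$ with $R+\varepsilon\le1$, and let $\delta\in(0,1)$. There is a constant $C=C(\varepsilon,\delta)$ such that the following holds for all $K\ge2$, $n=2^M\ge2$ and $b\ge C\log K$. With probability at least $0.99$, the code of Algorithm 2 has rate at least $R$ and has these properties simultaneously for all lists $S_1,\dots,S_n$ of size at most $K$.*

*(i) Algorithm 3 outputs fewer than $8K/\varepsilon$ messages.*

*(ii) Its output contains every message of agreement at least $R+\varepsilon$.*

*(iii) For every $\beta\in(0,1/2]$, its output can be computed with failure probability $\beta$ in time*
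$$\widetilde O\big(nb\,K^{\kappa+\delta}\log(1/\beta)\big).$$

*The description of the code has $\widetilde O(nbK)$ bits, and encoding takes time $\widetilde O(nbK)$.*

**Proof.** *Lengths.* We claim that, for large $C$,
$$(R+3\varepsilon/4)\,2^jb\le b_j\le2^jb. \tag{8}$$
The upper bound is immediate. Suppose that the lower bound holds up to level $j$. Since $D_j$ and $1/\zeta_j$ grow polynomially in $j$, a large $C$ ensures that $w_j\ge(1-2\zeta_j)b_j/D_j$ and $u_j\le2\zeta_jk_jw_j$. Hence
$$b_{j+1}\ge2b_j(1-4\zeta_j)\frac{k_j}{2D_j}.$$
The last fraction is at least $R+7\varepsilon/8$ for $j=0$, and equals $1-5\zeta_j$ for $j\ge1$. Multiplying over the levels and using $9\sum_j\zeta_j\le\varepsilon/8$ proves (8) at level $j+1$.

The quantities $\Lambda_j=2D_j\binom{2D_j}{k_j}$ and $K_j/K$ are also bounded by polynomials in $j$ that depend only on $\varepsilon$. By (8), one constant $C$ therefore ensures all of the following:

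- Lemma 8 applies at every level, and $\sum_j2^{1-w_j}\le0.001$.
- Its bound on $|\operatorname{Dec}|$ for $E_j$ is at most $2^{u_j/2}$.
- We have $K_M\le2^{u_*/2}$ and $\lceil Rnb\rceil+u_*\le b_M$.

In particular, Algorithm 2 is well defined. It is injective, so the rate is at least $R$. We condition on the conclusions of Lemmas 8 and 9, which do not involve the hashes $g_v$ and $g_*$.

*Overflows.* Fix the lists, a level $j+1$, and the hashes at all lower levels. This fixes the sets $\operatorname{Dec}$ at level $j+1$. Its nodes then overflow independently, and by Lemma 7 each does so with probability at most $2^{-u_jK_{j+1}/2}$.

We have $u_j\ge\zeta_jb_{j+1}$ and $n_{j+1}b_{j+1}\ge\varepsilon nb/2$. The probability of more than $\eta_{j+1}n_{j+1}/2$ overflows is thus at most
$$2^n\cdot2^{-\eta_{j+1}n_{j+1}u_jK_{j+1}/4}\le2^{n-3nbK}.$$
There are at most $2^{(b+1)nK}$ systems of lists and $M\le2^n$ levels. So, except with probability $2^{-nbK}$, at most $\eta_jn_j/2$ nodes overflow at each level $j\ge1$, for all lists.

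*Output size.* For fixed lists, the candidate set at the root is independent of $g_*$ and has fewer than $K_M$ elements. By Lemma 7, at least $\lceil8K/\varepsilon\rceil$ messages pass the last check with probability at most $2^{-2nbK}$. A union bound over the lists proves (i), except with probability $2^{-(b-1)nK}$. For large $C$, all the exceptional probabilities sum to less than $0.01$.

*No message is lost.* Fix lists and a message of agreement at least $R+\varepsilon$. Call a node *bad* if the string that Algorithm 2 gives it is missing from its candidate set. A node of level $j+1$ can be bad only if it overflows or has fewer than $k_j$ downward edges to nodes that are not bad.

By Lemma 9(i) and the overflow bound, level 1 has at most $\eta_1n_1$ bad nodes. Suppose that level $j\ge1$ has at most $\eta_jn_j$ bad nodes. By Lemma 9(ii), the number of bad nodes at level $j+1$ is at most
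$$\frac{\eta_jn_j}8+\frac{\eta_{j+1}n_{j+1}}2\le\eta_{j+1}n_{j+1}.$$
Since $\eta_Mn_M<1$, the root is not bad. This proves (ii).

*Complexity.* Apply Lemma 8 at each of the $n-1$ upper nodes, with failure probability $\beta/n$. For $j\le\log n$, the numbers $\Lambda_j$, $1/\zeta_j$ and $K_j/K$ are $\widetilde O(1)$, and $n_{j+1}w_j\le nb$. Each level thus takes time $\widetilde O(nbK^{\kappa+\delta}\log(1/\beta))$, including the multipoint evaluations of the hashes. There are $\log n$ levels, which proves (iii).

Every random function in the construction is a polynomial of degree $\widetilde O(K)$. The encoder evaluates $\widetilde O(1)$ of them at each node of level $j+1$, on field elements of $\widetilde O(w_j)$ bits. This gives the bounds on the encoding time and the description length. ∎

For messages that do not depend on the code, the output also contains no erroneous candidates. The messages need not be uniform or independent of one another.

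**Corollary 11.** *In the setting of Theorem 10, suppose that at most $K$ messages are chosen independently of the code. Suppose that lists of size at most $K$ are formed from their codewords by any rule that has no other access to $g_*$. Then the probability that the output contains a message that was not sent is at most $2^{-\varepsilon nb/4}$.*

**Proof.** Condition on the sent messages, their values under $g_*$, and all randomness other than $g_*$. This fixes the candidates at the root. Since $g_*$ is $(K+1)$-wise independent, a candidate whose message was not sent passes the last check with probability $2^{-u_*}$. There are fewer than $K_M\le2^{u_*/2}$ candidates. ∎

Taking $\omega=2.373$, $\delta=0.005$ and $b=\lceil C\log K\rceil$ in Theorem 10 gives decoding time $\widetilde O(nK^{1.62})$ at every rate. For example, at rate $0.99$, Proposition 1 forces every bucketing rule for every code to spend at least $K^{1.92}/2$ on the last merge, even when no sub-block is missed. The recently announced bound of $9/4$ on the matrix multiplication exponent [24] would lower our exponent to any number above $11/7$.

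These results are asymptotic. Our constant $C$ is exponential in a polynomial of $1/\varepsilon$, whereas unstructured random codes need only $b=O(\varepsilon^{-1}\log K)$. The code is sampled, and we have no efficient test that a given sample is good. Proposition 1 restricts only bucketing rules, and it remains open whether decoding time nearly linear in $K$ is possible at capacity.
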